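# Short proofs of the regret bounds for prediction with expert advice under additive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction with expert advice becomes harder when the losses are observed through a noisy channel. Bhatt and Kostina bounded the regret from above by the error of an unbiased loss estimator, and from below by the strong data processing constant of the channel. From these two theorems they derived rates for Gaussian, uniform and symmetric log-concave noise. We give short, self-contained proofs of both theorems and of the rates. The upper bound follows by tracking one weight of a clipped strategy, and comes with a smaller remainder term. The lower bound follows from one application of the Cauchy–Schwarz inequality, with the original constant and for a wider range of horizons. Neither tail estimates nor Fano's inequality are needed.

## 1 Introduction

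In prediction with expert advice, a learner repeatedly divides a unit of weight among several experts and tries to do almost as well as the best of them [CBL06]. The classical theory lets the learner see every loss exactly. Bhatt and Kostina [BK25] asked how much is lost when only noisy measurements are available. This paper gives a simpler derivation of their answer.

There are $m\ge2$ experts and $n\ge1$ rounds, and an adversary fixes loss vectors $\ell_1,\dots,\ell_n\in[0,1]^m$. The model has two parts.

- **Channel:** after round $t$ the learner sees $c_t\sim P_{c|\ell}(\cdot\,|\,\ell_t)$. The channel is known and memoryless, so $c_1,\dots,c_n$ are independent given $\ell^n$.
- **Decision rule:** in round $t$ the learner plays a probability vector $p_t=p_t(c^{t-1})$ and pays $\langle p_t,\ell_t\rangle$.

The regret is measured on the true losses:

$$
\mathrm{Reg}(p,\ell^n):=\sum_{t=1}^n\langle \mathsf E[p_t],\ell_t\rangle-\min_{k\in[m]}\sum_{t=1}^n\ell_{tk},
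\qquad
\mathrm{Reg}^*:=\inf_p\sup_{\ell^n}\mathrm{Reg}(p,\ell^n).
$$

It never exceeds $n$. The channel has *additive noise* if $c_{tj}=\ell_{tj}+Z_{tj}$ with i.i.d. $Z_{tj}$. All logarithms are natural.

## 2 Main results

Put

$$
R(s):=\min\left\{n,\ \sqrt{(1+s)\,n\log m}\right\}.
$$

We prove the three rates of [BK25, (4)–(6)] in the following form, valid for all $m\ge2$, $n\ge1$ and $\sigma>0$.

- **Gaussian noise** of variance $\sigma^2$:
$$
\tfrac1{26}R(\sigma^2)\le \mathrm{Reg}^*\le 2R(\sigma^2). \tag{1}
$$
The same bounds hold for Laplace noise of variance $\sigma^2$.

- **Uniform noise** on $[-\sigma,\sigma]$:
$$
\tfrac1{26}R(\sigma)\le \mathrm{Reg}^*\le 2R(\sigma). \tag{2}
$$

- **Symmetric log-concave noise** of variance $\sigma^2$:
$$
\tfrac1{26}R(\sigma)\le \mathrm{Reg}^*\le 2R(\sigma^2). \tag{3}
$$

These rates rest on two general theorems, which we number as in [BK25].

**Theorem 1 (informal).** *Unbiased loss estimates of variance at most $V$ allow regret $\frac{\log m}{\alpha}+\alpha n(1+V)$ for every $\alpha>0$. Ordinary exponential weights achieves this up to a term accounting for very negative estimates.*

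The idea is to analyze a strategy that clips very negative estimates. It satisfies a one-step inequality on every sample path, so the potential argument needs no exceptional event. We then compare it with ordinary exponential weights on the true losses. These are bounded, so the comparison is immediate.

**Theorem 2 (informal).** *If the channel has strong data processing constant $\eta$, every strategy has worst-case regret at least $\sqrt{n\log(m/4)/(16\eta)}$ once $n\eta\ge\log(m/4)$.*

Here one hidden expert is made slightly better than the others. The weight that the learner gives to this expert is, on average, an inner product of $p_t$ with a vector of likelihood ratios. The second moments of these ratios can be computed exactly.

## 3 Related work

Prediction of individual sequences from noisy observations was studied for binary data by Weissman and Merhav [WM01], and later by Resler and Mansour [RM19]. The results reproved here are due to Bhatt and Kostina [BK25], who stated the lower bound earlier in [BK24]. We keep their hard instance and their estimator for uniform noise. We know of no other proof of their two theorems in the stated generality. Our contribution is a shorter argument, and its ingredients have the following sources.

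For the upper bound, the closest work concerns heavy-tailed losses. Moulin, Esposito and van der Hoeven [MEH25] obtain regret $O(\sqrt{\theta n\log m})$ when second moments are at most $\theta$, and Shibukawa and Ito [SI26] treat lower moments. The order of our upper bound without tail assumptions is therefore already known. Both papers use truncation, and [MEH25] charges its cost to a quadratic term, as we do (see also [Agg26]). Their main algorithms adapt to unknown moments and need a correspondingly longer analysis. Modifying an observation so that its exponential lies below a quadratic is an idea of Catoni [Cat12]. Tracking the log-weight of the comparator [FS99] and expanding to second order [CBMS07] are standard.

For the lower bound, hiding one biased coin among fair ones is a classical construction [ACBFS95]. Gerchinovitz, Ménard and Stoltz [GMS20] and Mourtada and Gaïffas [MG19] give short non-asymptotic lower bounds for noiseless experts through Fano-type inequalities. We use a second moment instead. The resulting testing inequality is known: it is the case $l=2$ of Guntuboyina's [Gun11, Example II.8], and its one-line proof is (15) below. The comparison $\rho\le\eta$ in Theorem 2 goes back to Ahlswede and Gács [AG76] (see also [PW17]).

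Proposition 1 is Hensley's inequality [Hen80]. We prove it by a device used in reliability theory for the moments of "new better than used" distributions [BP75]. None of the results cited in this section is assumed in our proofs.

## 4 Upper bounds

Let $\widehat\ell_t$ be a function of $c_t$ with $\mathsf E[\widehat\ell_t]=\ell_t$. For a learning rate $\alpha>0$, set

$$
x_{tj}:=\alpha\widehat\ell_{tj},\qquad y_{tj}:=\max\{x_{tj},-1\}.
$$

The exponential weights strategy of [BK25] and its clipped version are

$$
p^{\mathrm{EW}}_{tj}\propto\exp\Big(-\sum_{i<t}x_{ij}\Big),
\qquad
q_{tj}\propto\exp\Big(-\sum_{i<t}y_{ij}\Big).
$$

**Theorem 1.** *Let the channel be memoryless, and suppose that $V:=\max_{t,j}\mathsf E[(\widehat\ell_{tj}-\ell_{tj})^2]$ is finite. For any $\alpha>0$, with $\mathcal E:=\{\exists\, t,j:\ -\alpha\widehat\ell_{tj}\ge1\}$,*

$$
\mathrm{Reg}(q,\ell^n)\le\frac{\log m}{\alpha}+\alpha n(1+V), \tag{4}
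$$

$$
\mathrm{Reg}(p^{\mathrm{EW}},\ell^n)\le\frac{\log m}{\alpha}+\alpha n(1+V)+n\,\mathbb P(\mathcal E). \tag{5}
$$

The proof is in Appendix A. Theorem 1 of [BK25] is (5) with $n\mathbb P(\mathcal E)$ replaced by the larger quantity $\sqrt{4m^2n^2(1+V)\mathbb P(\mathcal E)}$, so it follows at once.

### 4.1 Application to canonical channel models

Suppose that $V\le s$ for every loss sequence. Taking $\alpha=\sqrt{\log m/(n(1+s))}$ in (4), and recalling that the regret is at most $n$, gives

$$
\mathrm{Reg}^*\le 2R(s). \tag{6}
$$

It remains only to exhibit the estimators.

**Gaussian, Laplace and symmetric log-concave noise.** The estimator $\widehat\ell_t=c_t$ is unbiased and has $V=\sigma^2$. This proves the upper bounds in (1) and (3).

**Uniform noise.** For $\sigma<1/2$ the same estimator has $V=\sigma^2/3\le\sigma$. For $\sigma\ge1/2$ we follow [BK25] and use

$$
\widehat\ell_{tj}=\tfrac12+\sigma\big(\mathbf 1\{c_{tj}>\sigma\}-\mathbf 1\{c_{tj}<1-\sigma\}\big). \tag{7}
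$$

The two events are disjoint, with probabilities $\ell_{tj}/(2\sigma)$ and $(1-\ell_{tj})/(2\sigma)$. Hence the estimator is unbiased, and its variance is at most $\mathsf E[(\widehat\ell_{tj}-\frac12)^2]=\sigma/2$. This proves the upper bound in (2).

## 5 Lower bounds

As in [BK25], we now assume that the components of $\ell_t$ pass independently through the same scalar channel. Let $P_0$ and $P_1$ be its output laws on the inputs $0$ and $1$. On a $\mathrm{Bern}(a)$ input, the output law is $M_a:=(1-a)P_0+aP_1$.

**Definition 1.** *With $D$ denoting relative entropy, the strong data processing constant of the channel on binary inputs is*

$$
\eta:=\sup\frac{D(M_a\|M_{a'})}{D(\mathrm{Bern}(a)\|\mathrm{Bern}(a'))},
$$

*where the supremum is over pairs $a,a'$ for which the denominator is positive and finite.*

We work with a more explicit quantity. Let $Q:=(P_0+P_1)/2$, and define $r$ and $\rho$ by

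$$
dP_0=(1+r)\,dQ,\qquad dP_1=(1-r)\,dQ,\qquad \rho:=\int r^2\,dQ. \tag{8}
$$

Then $|r|\le1$, $\int r\,dQ=0$ and $\rho\le1$.

**Theorem 2.** *For every strategy $p$ and every $\delta\in[0,1]$,*

$$
\sup_{\ell^n}\mathrm{Reg}(p,\ell^n)\ge\frac{n\delta}{2}\left(1-\sqrt{\frac{e^{n\rho\delta^2}}{m}}\right). \tag{9}
$$

*Moreover $\rho\le\eta$. Consequently, for $m\ge4$ and $\eta>0$,*

$$
\sup_{\ell^n}\mathrm{Reg}(p,\ell^n)\ge\min\left\{\frac n4,\ \sqrt{\frac{n\log(m/4)}{16\,\eta}}\right\}. \tag{10}
$$

The proof is in Appendix B.

**Remark 1.** Theorem 2 of [BK25] is printed without the term $n/4$. Some condition on $n$ is necessary, because the regret is at most $n$. The proof in [BK25] takes $n$ large enough that $n\eta\ge4\log(m/4)$, whereas (10) gives the printed bound as soon as $n\eta\ge\log(m/4)$. Also, step (59) of that proof bounds $D(\mathrm{Bern}(\frac12-\epsilon)\|\mathrm{Bern}(\frac12))$ by $\epsilon^2$, although this divergence is at least $2\epsilon^2$. The slip concerns only a constant, and (10) shows that the printed constant is valid.

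For the applications we use (9) directly, which also covers $m=2,3,4$. Suppose that $\rho\le1/s$ for some $s>0$. Then $(1+s)\rho\le2$, so the choice $\delta=R(s)/(2n)$ gives $n\rho\delta^2\le\frac12\log m$. Therefore

$$
\mathrm{Reg}^*\ge\frac{1-m^{-1/4}}{4}\,R(s)\ge\frac{R(s)}{26}. \tag{11}
$$

For additive noise with density $f$ we have, $Q$-almost everywhere,

$$
r(c)=\frac{f(c)-f(c-1)}{f(c)+f(c-1)}.
$$

**Gaussian and Laplace noise.** Here $r=\tanh h$, where $h(c)=\frac12\log\frac{f(c)}{f(c-1)}$, so $\rho\le\int h^2\,dQ$.

For Gaussian noise $h(c)=(1-2c)/(4\sigma^2)$, which gives $\rho\le(1+4\sigma^2)/(16\sigma^4)$. Thus $\rho\le1/\sigma^2$ for $\sigma\ge1$, and for $\sigma<1$ this bound is trivial. For Laplace noise $f(z)\propto e^{-\sqrt2|z|/\sigma}$, so $|h|\le1/(\sqrt2\sigma)$ and again $\rho\le1/\sigma^2$. By (11), the lower bound in (1) holds in both cases.

**Uniform noise.** If $f$ is even and nonincreasing on $[0,\infty)$, then $f(c)-f(c-1)$ is nonnegative for $c\le\frac12$ and nonpositive for $c\ge\frac12$. Its integral is zero, so

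$$
\rho\le\int|r|\,dQ=\int_{-\infty}^{1/2}\big(f(c)-f(c-1)\big)\,dc=\int_{-1/2}^{1/2}f(c)\,dc\le f(0). \tag{12}
$$

For uniform noise $f(0)=1/(2\sigma)$, and (11) gives the lower bound in (2).

**Symmetric log-concave noise.** The lower bound in (3) follows from (11), (12) and the next proposition, which is proved in Appendix C.

**Proposition 1.** *An even log-concave density $f$ of variance $\sigma^2$ is nonincreasing on $[0,\infty)$ and satisfies $f(0)\le1/(\sqrt2\,\sigma)$.*

## 6 Discussion

The proof of the upper bound in [BK25] passes to the regret on the estimated losses and splits it according to $\mathcal E$. It then has to control two unbounded terms on $\mathcal E$, and each application needs a bound on $\mathbb P(\mathcal E)$. Clipping removes these steps. What remains is one telescoping sum and a comparison of two numbers in $[0,n]$.

Their proof of the lower bound uses a randomized choice of expert, Fano's inequality, data processing, single-letterization of mutual information and convexity of relative entropy. Its applications also quote a theorem comparing $\eta$ with the Hellinger distance. The methods of [GMS20, MG19] would shorten that route, but would still rest on a Fano inequality. Here a second moment replaces all of these tools. Relative entropy enters only through a Taylor expansion, in order to state the result in terms of $\eta$, and the rates (1)–(3) do not use it at all.

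The function $r$ also explains why the two theorems meet. If the losses are binary and $\rho>0$, then (8) shows that $\frac12-\frac{r(c_{tj})}{2\rho}$ is unbiased, with variance at most $1/(2\rho)$. The proof of (9) uses only binary losses. Hence, by (6) and (11), the minimax regret for binary losses lies between $R(1/\rho)/26$ and $2R(1/\rho)$. For uniform noise with $\sigma\ge1/2$, this estimator is exactly (7).

## A Proof of Theorem 1

For every real $x$, the number $y=\max\{x,-1\}$ satisfies

$$
y\le x+\tfrac14x^2,\qquad e^{-y}\le1-x+\tfrac34x^2. \tag{13}
$$

The first inequality holds because $x+x^2/4=(1+x/2)^2-1\ge-1$. The second holds for $x<-1$ because $e<11/4$. For $x\ge-1$ it follows from $e^{-x}-1+x=x^2\int_0^1(1-u)e^{-ux}\,du\le(e-2)x^2$.

Let $k$ be a best expert for $\ell^n$. By the definition of $q$, the inequality $\log u\le u-1$, and (13),

$$
\log\frac{q_{t+1,k}}{q_{tk}}
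=-y_{tk}-\log\sum_jq_{tj}e^{-y_{tj}}
\ \ge\ \langle q_t,x_t\rangle-x_{tk}-\tfrac14x_{tk}^2-\tfrac34\sum_jq_{tj}x_{tj}^2 .
$$

Summed over $t\le n$, the left side equals $\log(m\,q_{n+1,k})\le\log m$. On the right, $x_t$ is independent of $q_t$, has mean $\alpha\ell_t$, and satisfies $\mathsf E[x_{tj}^2]\le\alpha^2(1+V)$. Taking expectations gives

$$
\log m\ge\alpha\,\mathrm{Reg}(q,\ell^n)-\alpha^2n(1+V),
$$

which is (4).

Outside $\mathcal E$ nothing is clipped, so $p^{\mathrm{EW}}_t=q_t$ for all $t$. On $\mathcal E$ the total true losses of the two strategies differ by at most $n$. This gives (5). ∎

## B Proof of Theorem 2

For $k\in[m]$, let $\mathsf E_k$ denote expectation when all the losses are independent, those of expert $k$ are $\mathrm{Bern}(\frac{1-\delta}2)$, and the others are $\mathrm{Bern}(\frac12)$. Since $\ell_t$ is independent of $p_t$,

$$
\sup_{\ell^n}\mathrm{Reg}(p,\ell^n)\ge\mathsf E_k\sum_{t=1}^n\big(\langle p_t,\ell_t\rangle-\ell_{tk}\big)=\frac\delta2\sum_{t=1}^n\big(1-\mathsf E_k[p_{tk}]\big). \tag{14}
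$$

Let $\mathsf E_Q$ denote expectation when all the $c_{tj}$ are i.i.d. with law $Q$. By (8), a $\mathrm{Bern}(\frac{1-\delta}2)$ input produces the output law $(1+\delta r)\,dQ$. The likelihood ratio of $c^n$ under $\mathsf E_k$ relative to $\mathsf E_Q$ is therefore

$$
L_k=\prod_{t=1}^n\big(1+\delta r(c_{tk})\big),
\qquad\text{with}\qquad
\mathsf E_Q[L_k^2]=(1+\rho\delta^2)^n\le e^{n\rho\delta^2}.
$$

Since $\sum_kp_{tk}^2\le1$, the Cauchy–Schwarz inequality gives

$$
\sum_k\mathsf E_k[p_{tk}]=\mathsf E_Q\sum_kp_{tk}L_k\le\Big(\sum_k\mathsf E_Q[L_k^2]\Big)^{1/2}\le\sqrt{m\,e^{n\rho\delta^2}}. \tag{15}
$$

Averaging (14) over $k$ proves (9).

Next, let $\phi(u)=(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$. Take $a=\frac{1-\epsilon}2$ and $a'=\frac12$ in Definition 1. Because $|r|\le1$ and $\int r\,dQ=0$,

$$
\eta\ge\frac{\int\phi(\epsilon r)\,dQ}{\frac12\big(\phi(\epsilon)+\phi(-\epsilon)\big)}=\frac{\rho\epsilon^2/2+O(\epsilon^3)}{\epsilon^2/2+O(\epsilon^3)}.
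$$

Letting $\epsilon\downarrow0$ gives $\rho\le\eta$.

Finally, choose $\delta^2=\min\{1,\log(m/4)/(n\eta)\}$. Then $e^{n\rho\delta^2}\le m/4$, so the right side of (9) is at least $n\delta/4$. This is (10). ∎

## C Proof of Proposition 1

The function $\log f$, with values in $[-\infty,\infty)$, is even and concave. Hence it is nonincreasing on $[0,\infty)$, and $f(0)>0$.

The concave function $g=\log(f/f(0))$ vanishes at $0$, so $g(\lambda u)\ge\lambda g(u)$ for $0<\lambda<1$. Given $x,y,z>0$, put $u=x+y+z$ and add this inequality for $\lambda=x/u,\ y/u,\ z/u$. The result is

$$
f(0)^2f(x+y+z)\le f(x)f(y)f(z).
$$

Integrate over $(0,\infty)^3$. The left side gives $f(0)^2\int_0^\infty\frac{u^2}2f(u)\,du=f(0)^2\sigma^2/4$, and the right side gives $1/8$. Thus $f(0)^2\le1/(2\sigma^2)$. ∎
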